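# AP-Loss Is Bayes Consistent on Inseparable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** AP-loss trains object detectors with a perceptron-style update that is not derived from the gradient of a loss. It is known to find the best ranking for linear models on linearly separable data. We show that it targets the best ranking under arbitrary label noise. Call a score function a rest point if its expected update is zero. For independent anchors and any log-concave step function, including the piecewise linear step and the sigmoid, every rest point has Bayes-optimal average precision (AP), at every batch size. We characterize the rank weights with this property and find that the weight 1/rank of AP-loss decays as fast as consistency allows. We bound the AP gap of any score function by the size of its update, independently of the class imbalance. With unconstrained scores, the mean update converges to the optimal AP from every initialization. Finally, for the complete training rule, with interpolation, weight decay and mini-batches of images, we prove that all rest points are universally consistent.

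## 1 Introduction

A one-stage object detector scores a very large number of anchors, of which very few cover an object. Chen et al. [1] address this imbalance by training the detector to rank the anchors. For each negative anchor placed above a positive one, their AP-loss algorithm raises the positive and lowers the negative, by an amount inversely proportional to the rank of the positive. The same error-driven scheme underlies later detection losses [2], [3].

As observed in [1], the resulting vector field is not conservative, so there is no objective function whose minimizers tell us what is learned. The update also contains a feedback loop. A highly ranked positive receives more weight per error than a poorly ranked one. When labels are noisy, an early misranking might therefore sustain itself. The basic question is whether this update optimizes AP when no perfect ranking exists.

### 1.1 Existing guarantees for AP-loss

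Three kinds of guarantee are available.

1. For a linear model and linearly separable data, the algorithm stops after finitely many steps [1].
2. For inseparable data, the accumulated AP-loss of a modified update is bounded by a multiple of a comparator's surrogate loss [1, Appendix A3]. Other ranking perceptrons have similar bounds [4]. These bounds do not imply that the gap to the optimal AP vanishes.
3. Gradient methods on a smoothed AP converge to stationary points of the smoothed objective [5]. This concerns a different update and does not bound the AP of those points.

To our knowledge, no earlier result shows that the error-driven update leads to the optimal AP under label noise.

### 1.2 Contributions of this work

We develop a consistency theory that works directly with the update.

- We determine exactly which nonincreasing rank weights make every rest point Bayes optimal. The weight $\mathrm{rank}^{-\alpha}$, $\alpha\ge0$, qualifies if and only if $\alpha\le1$. AP-loss is the boundary case (Theorem 1).
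- We bound the AP gap of an arbitrary score function by the size of its mean update. Once a batch contains one positive on average, the bound depends on neither the imbalance nor the batch size (Theorem 2).
- We prove that, with unconstrained scores, the mean update never worsens the precision–recall curve and drives AP to its optimum (Theorem 3).
- We prove universal consistency of the rest points of the complete algorithm of [1], trained on finitely many images. Anchors within an image may be arbitrarily dependent, and the model may contain a deep network (Theorem 4).

## 2 Related Work

**Consistency of surrogate losses:** Zhang [6] and Bartlett et al. [7] bound excess classification error by excess surrogate risk. Steinwart [8] proves universal consistency of regularized kernel machines. Analogous results hold for bipartite ranking [9], [10]. All of these arguments start from a risk that the algorithm minimizes. Theorems 2 and 4 are counterparts that need no such risk.

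**AP as a ranking metric:** When AP is computed separately for each query and labels are arbitrarily correlated, no convex loss on scores is consistent [11], [12], and exact decoding is NP-hard [13]. We study AP pooled over all anchors, which is the quantity that mini-batch aggregation in [1] aims at. Its optimal ranking sorts anchors by their probability of being positive [14].

**Error-driven updates:** Rank-dependent pair weights also appear in WARP [15]. The balance between the total positive and total negative update, which we use repeatedly, is emphasized in [2]. Our proofs borrow total positivity [16], the $L^1$ comparison method for semilinear equations [17], Minty's monotonicity argument [18], and the norm-growth estimate for the perceptron [19].

## 3 Method

### 3.1 Ranking Task and AP-Loss

An anchor has a description $x\sim m$ and a label $y\in\{0,1\}$. Put
$$\eta(x)=\Pr(y=1\mid x),\qquad q=1-\eta,\qquad \pi=\mathbb E\,\eta>0,\qquad \mu=m/\pi .$$
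Thus $\int\eta\,d\mu=1$. Each anchor also carries an independent uniform number that breaks ties.

For a score function $s$ and $0\le u\le1/\pi$, let $F_s(u)$ be the integral of $\eta\,d\mu$ over the top-ranked anchors of $\mu$-mass $u$. The recall at this cut is $F_s(u)$ and the precision is $F_s(u)/u$. Integration by parts gives
$$\mathrm{AP}(s)=\int_0^{1/\pi}\frac{F_s(u)}u\,dF_s(u)=\frac\pi2+\frac12\int_0^{1/\pi}\frac{F_s(u)^2}{u^2}\,du. \tag{1}$$
Sorting by $\eta$ maximizes every $F_s(u)$, so the Bayes-optimal AP is $\mathrm{AP}^*=\mathrm{AP}(\eta)$. Define the *recall gap*
$$\Gamma(s)=\sup_u\,\big(F_\eta(u)-F_s(u)\big)\in[0,1].$$
Then $\mathrm{AP}(s)=\mathrm{AP}^*$ if and only if $\Gamma(s)=0$. Since $F_\eta(u)\le\min(u,1)$, (1) also gives
$$\mathrm{AP}^*-\mathrm{AP}(s)\le\int_0^\infty\frac{\min(u,\Gamma)\min(u,1)}{u^2}\,du=\Gamma\Big(2+\ln\frac1\Gamma\Big). \tag{2}$$

### 3.2 Optimization Algorithm

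#### 3.2.1 Error-Driven Update

A *step function* is a continuous nondecreasing $f:\mathbb R\to[0,1]$ with $f(z)+f(-z)=1$ and $f(-\infty)=0$. Both choices tested in [1], the piecewise linear step and the sigmoid, are log-concave. A *rank weight* is a continuous nonincreasing $\omega:[1,\infty)\to(0,\infty)$.

Consider a batch of $n\ge2$ anchors with scores $s_i$, positives $\mathcal P$ and negatives $\mathcal N$. The ranks and primary terms are
$$r_i=1+\sum_{k\ne i}f(s_k-s_i),\qquad L_{ij}=f(s_j-s_i)\,\omega(r_i).$$
The scores receive the update
$$\Delta_i=\frac1{|\mathcal P|}\sum_{j\in\mathcal N}L_{ij}\quad(i\in\mathcal P),\qquad \Delta_j=-\frac1{|\mathcal P|}\sum_{i\in\mathcal P}L_{ij}\quad(j\in\mathcal N), \tag{3}$$
with $\Delta=0$ if $\mathcal P$ is empty. The choice $\omega(r)=1/r$ is AP-loss without interpolation. A constant weight is AUC-loss, up to normalization.

#### 3.2.2 Rest Points

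Until Section 3.4.2, the anchors in a batch are independent. Let $p=n\pi$ be the expected number of positives. The *mean update* and its size are
$$v(x)=p\,\mathbb E[\Delta_1\mid x_1=x],\qquad \rho(s)=\int|v|\,d\mu .$$
With this normalization, $\int vg\,d\mu=\mathbb E\sum_i\Delta_i\,g(x_i)$ for every bounded $g$. In particular $\int v\,d\mu=0$, and $\rho\le2$ for AP-loss.

We call $s$ a *rest point* if $\rho(s)=0$. The pair $(f,\omega)$ is *consistent* if every rest point is Bayes optimal, for every distribution and every $n\ge2$.

Rest points exist, for example, when $f$ is log-concave and there are finitely many anchor types, each with $0<\eta<1$. In that case $\int vs\,d\mu<0$ once $\max s-\min s$ is large, and Brouwer's theorem applies on the scores of mean zero.

### 3.3 Analyses

#### 3.3.1 Consistency

Let $\Lambda(z)=z\,\omega(1+z)$. This is the total error assigned to a positive that has $z$ anchors above it, all negative.

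**Theorem 1.** *Let $f$ be a log-concave step function and $\omega$ a rank weight. Then $(f,\omega)$ is consistent if and only if $\Lambda$ is nondecreasing. In particular, AP-loss is consistent.*

Every consistent weight satisfies
$$c_\omega:=\inf_{r\ge1}r\,\omega(r)\ge\omega(2)>0 .$$
This follows from the monotonicity of $\omega$ for $r\le2$ and that of $\Lambda$ for $r\ge2$. So no consistent weight decays faster than that of AP-loss, for which $c_\omega=1$.

Sufficiency in Theorem 1 follows from a quantitative statement.

**Theorem 2.** *Let $f$ be log-concave and $\Lambda$ nondecreasing. For every distribution, every $n\ge2$ and every measurable score function $s$,*
$$\Gamma(s)\le8\left(\frac{\rho(s)}{c_\omega\min(1,p)^2}\right)^{1/3}.$$
*In particular, AP-loss with $p\ge1$ satisfies $\Gamma(s)\le8\,\rho(s)^{1/3}$.*

Theorem 2 is proved in Appendix A1, and necessity in Theorem 1 is proved in Appendix A2.

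The bound applies to any architecture. Backpropagation gives the weights $w$ the mean update $G=\int v\,\nabla_ws\,d\mu$. If some direction $u$ satisfies $|\langle u,\nabla_ws\rangle-\operatorname{sign}v|\le\frac12$, then $\rho\le2\|u\|\,\|G\|$.

AUC-loss admits no bound that is free of the imbalance. Take $\omega\equiv1/n$, so that again $\rho\le2$, and use the piecewise linear step with deterministic labels. Place negatives of probability $\pi$ above all positives, and the other negatives far below them. Then $\rho\le2\pi$, while $\mathrm{AP}^*-\mathrm{AP}=\ln2$.

#### 3.3.2 Convergence

A non-conservative field might circle forever without improving the ranking. With unconstrained scores, this does not happen.

**Theorem 3.** *Consider AP-loss with a log-concave, $\ell$-Lipschitz step function. Let $0<\gamma\le1/(n\ell)$ and $s_0\in L^2(m)$, and iterate*
$$s_{t+1}(x)=s_t(x)+\gamma\,\mathbb E[\Delta_1\mid x_1=x],$$
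*where $\Delta$ is computed from $s_t$. Then:*

*(1) $F_{s_t}(u)$ is nondecreasing in $t$ for every $u$, and so is $\mathrm{AP}(s_t)$;*

*(2) $\Gamma(s_T)\le C\,T^{-1/18}$, where $C$ depends only on $n,\pi,f,\gamma$ and $\|s_0\|_2$. Hence $\mathrm{AP}(s_T)\to\mathrm{AP}^*$.*

The proof is in Appendix A3.

### 3.4 Details of Training Algorithm

#### 3.4.1 Step Function

Chen et al. suggest that the shape of the smoothed step matters little. Without interpolation, it can decide consistency.

**Proposition 1.** *Suppose that a step function satisfies $0<f(-c)\le\min\{1/300,\ 3f(-2c)\}$ for some $c>0$. Then AP-loss with this step is not consistent.*

The proof is in Appendix A2. The condition holds for the arctangent and softsign steps. It also holds for some smooth steps that differ from the Heaviside function only on an arbitrarily short interval.

#### 3.4.2 Interpolated AP, Mini-batches and Weight Decay

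The final algorithm of [1] uses $\omega(r)=1/r$ and interpolates the precision. For $i\in\mathcal P$, put
$$e_i=\sum_{j\in\mathcal N}L_{ij},\qquad \tilde e_i=\min\{e_k:k\in\mathcal P,\ s_k\le s_i\},\qquad \tilde L_{ij}=L_{ij}\,\tilde e_i/e_i ,$$
with $\tilde L_{ij}=0$ if $e_i=0$. The update is (3) with $\tilde L$ in place of $L$. We analyze it in the following setting.

- **Data.** There are $B$ i.i.d. training images, each with $M$ labeled anchors of arbitrary joint distribution. Descriptions $x$ lie in a compact subset $\mathcal X$ of Euclidean space. The quantities $m,\eta,\pi$ refer to a uniformly chosen anchor of a fresh image.
- **Model.** The score is $s_w(x)=\langle w_0,\phi(x)\rangle+h_W(x)$, with $w=(w_0,W)$. Here $\phi$ is the feature map of a continuous kernel whose functions are dense in $C(\mathcal X)$, such as the Gaussian kernel. The term $h_W$ is a bias-free ReLU network of fixed depth $d\ge2$ and arbitrary width. It may be omitted, in which case $d=1$.
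- **Training.** A mini-batch consists of $J$ training images drawn with replacement. Let $G(w)$ be the mean over mini-batches of the backpropagated update $\sum_i\Delta_i\nabla_ws_w(x_i)$. The weight decay is $\lambda>0$.

Training is at rest when $G(w)=\lambda w$. Such points exist: take $W=0$ and apply Brouwer's theorem on the span of the training features.

**Theorem 4.** *Let $f$ be any Lipschitz step function that equals the Heaviside function outside some interval $[-\delta,\delta]$. Suppose that, as $B\to\infty$,*
$$J\to\infty,\qquad\lambda\to0,\qquad B\lambda^d\to\infty .$$
*Then, for every image distribution with $\pi>0$ and every measurable choice of weights $w_B$ satisfying $\|G(w_B)-\lambda w_B\|\le\lambda$,*
$$\mathrm{AP}(s_{w_B})\to\mathrm{AP}^*\quad\text{in probability.}$$

The proof is in Appendix A4. Log-concavity is not assumed, so with interpolation the shape of such a step is indeed immaterial to consistency.

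## 4 Conclusion

Although AP-loss is not defined by minimizing a surrogate, its rest points are Bayes optimal under arbitrary label noise, and its rank weight decays at the fastest rate for which this holds.

The results have three limits. First, we prove convergence of the iteration only for unconstrained scores. For parametrized models, Theorems 2 and 4 describe every point at which training settles, but do not show that it must settle. Second, we do not claim that the exponents in Theorems 2 and 3 are optimal. Third, AP is measured on anchors, before box regression and non-maximum suppression.

## A1. Consistency Proof

We prove Theorem 2. The plan is to treat the condition $v=0$ as an equation for $q$. We construct a solution of a slightly perturbed equation that is monotone in the score, and show that the true $q$ is close to it.

### A1.1. Preliminary

Fix $s$. Let $Z=\sum_{k\ge3}y_k$ and $N(t)=\sum_{k\ge3}f(s_k-t)$. For $0<u<1$, define
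$$k_u(t,t')=p(n-1)\pi\,f(t'-t)\;\mathbb E\big[u^Z\,\omega\big(1+f(t'-t)+N(t)\big)\big],\qquad k=\int_0^1k_u\,du .$$
Put
$$Kh(x)=\int k(s(x),s(x'))\,h(x')\,d\mu(x'),\qquad a=Kq,\qquad b(x')=\int k(s(x),s(x'))\,\eta(x)\,d\mu(x).$$
If anchors 1 and 2 have opposite labels, then $1/|\mathcal P|=1/(1+Z)=\int_0^1u^Z\,du$. Exchangeability of the anchors and Fubini's theorem therefore give
$$v=\eta a-qb,\qquad\int\eta\,Kh\,d\mu=\int hb\,d\mu . \tag{4}$$

Because $|\mathcal P|$ is random, we need a nonlinear version of $K$. For measurable $g$ with values in $[0,1]$, let $\varphi_u(g)=g/(g+u(1-g))$ and
$$A[g](x)=\int_0^1\!\!\int k_u(s(x),s(x'))\;\varphi_u(g(x'))\,\big(q+u\eta\big)(x')\,d\mu(x')\,du .$$
The map $A$ is nondecreasing in $g$ and continuous under pointwise convergence. Finally, let
$$R(x)=\int f(s(x')-s(x))\,d\mu(x'),\qquad\kappa=c_\omega\min(1,p)^2/6 .$$

**Lemma 1.** *Let $f$ be log-concave and $\Lambda$ nondecreasing.*

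*(i) $b$ is a nondecreasing function of $s$. If $g(x)\ge g(x')$ whenever $s(x)<s(x')$, then $A[g]$ is a nonincreasing function of $s$.*

*(ii) $-K(g-q)_-\le A[g]-a\le K(g-q)_+$.*

*(iii) $\displaystyle A[g](x)\ge\frac{\kappa}{2+R(x)}\int f(s(x')-s(x))\,g(x')\,d\mu(x')$.*

*Proof.* (i) For $N\ge0$, the function $z\,\omega(1+z+N)=\frac z{z+N}\Lambda(z+N)$ is nondecreasing in $z$. So $k(t,t')$ is nondecreasing in $t'$, which proves the claim about $b$.

Since $(q+u\eta)(x_2)=\mathbb E[u^{y_2}\mid x_2]$, exchangeability shows that, at $s(x)=t$,
$$A[g]=p\int_0^1\mathbb E\left[u^{y_2+\dots+y_n}\,\Lambda\Big(\sum_{j\ge2}f(s_j-t)\Big)\,\frac{\sum_{j\ge2}c_j\,f(s_j-t)}{\sum_{j\ge2}f(s_j-t)}\right]du,\qquad c_j=\varphi_u(g(x_j)).$$
The integrand is read as zero when the denominator vanishes. Fix the batch. The factor involving $\Lambda$ is nonincreasing in $t$. For the ratio, take $t<t'$ and put $\alpha_j=f(s_j-t)$ and $\beta_j=f(s_j-t')$. If $s_j<s_k$, then $c_j\ge c_k$, and log-concavity gives $\beta_j\alpha_k\le\alpha_j\beta_k$. Hence
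$$\sum_jc_j\beta_j\sum_k\alpha_k-\sum_jc_j\alpha_j\sum_k\beta_k=\sum_{s_j<s_k}(c_j-c_k)(\beta_j\alpha_k-\alpha_j\beta_k)\le0 .$$
So the ratio is nonincreasing too.

(ii) Direct calculation gives
$$\varphi_u(g)(q+u\eta)-q=(g-q)\,\frac{u}{g+u(1-g)},$$
and the last factor lies in $[0,1]$.

(iii) Use $\varphi_u(g)\ge g$, $\;q+u\eta\ge u$ and $\omega(r)\ge c_\omega/r$. Then $A[g](x)$ is at least the integral in (iii) multiplied by
$$c_\omega\,p(n-1)\pi\;\mathbb E\frac1{(2+Z)(2+N(s(x)))}\ \ge\ \frac{c_\omega\,p^2}{2(2+p)(2+pR(x))}\ \ge\ \frac\kappa{2+R(x)} .$$
The first inequality uses $(n-1)\pi\ge p/2$ and Jensen's inequality for the convex function $(\alpha,\beta)\mapsto1/(\alpha\beta)$. ∎

### A1.2. Bound on the Recall Gap

Theorem 2 is the case of a single score function in the next lemma, since $4\cdot6^{1/3}<8$.

**Lemma 2.** *Under the assumptions of Lemma 1, consider finitely many score functions, each a nondecreasing function of one score function $\sigma$. Let $\bar v$ be the average of their mean updates and $\bar\rho=\int|\bar v|\,d\mu$. Then $\Gamma(\sigma)\le4(\bar\rho/\kappa)^{1/3}$.*

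*Proof.* Let $K,A,a,b$ now denote averages over the given score functions. Identity (4) holds for $\bar v$, and Lemma 1(i) and (ii) hold with $\sigma$ in place of $s$. Since $\Gamma\le1$, it suffices to fix $\varepsilon\in(0,\frac14)$ with $\bar\rho\le\kappa\varepsilon^3$ and prove that $\Gamma(\sigma)\le4\varepsilon$. Put $\tau=\kappa\varepsilon^2/2$.

*A monotone solution.* Starting from $g\equiv1$, iterate the order-preserving map
$$g\mapsto\frac{A[g]+\tau}{A[g]+\tau+b}.$$
The iterates decrease to a fixed point $g$. By Lemma 1(i), every iterate is a nonincreasing function of $\sigma$, and so is $g$.

*Comparison with $q$.* Let $\alpha=A[g]+\tau$ and $D=g-q$. Subtracting $qb=\eta a-\bar v$ from $gb=(1-g)\alpha$ gives
$$D(\alpha+b)=\eta\,(A[g]-a)+\tau\eta+\bar v .$$
By Lemma 1(ii),
$$D_+(\alpha+b)\le\eta KD_++\tau\eta+\bar v_+,\qquad D_-(\alpha+b)\le\eta KD_-+\bar v_- .$$
Integrate both inequalities. By (4), the terms containing $b$ cancel those containing $K$. Also $\int\bar v_\pm\,d\mu=\bar\rho/2$. Therefore
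$$\int D_+\alpha\,d\mu\le\tau+\bar\rho/2,\qquad\int D_-\alpha\,d\mu\le\bar\rho/2 . \tag{5}$$
Since $\alpha\ge\tau$, we obtain $\int D_-\,d\mu\le\varepsilon$. In particular, $\int(1-g)\,d\mu\le2$.

It remains to bound $d=\int D_+\,d\mu$. We have $D_+\le\min(g,\eta)$, so $d\le1$. Fix one of the score functions $s$, with its own $A_s$ and $R$. Write $d=d_1+d_2$, where $d_1$ is the integral over $S=\{R<4\}$.

Outside $S$, the integral in Lemma 1(iii) is at least $R-2$, so $A_s[g]\ge\kappa/3$. On $S$,
$$A_s[g](x)\ge\frac\kappa6\int_Sf(s(x')-s(x))\,D_+(x')\,d\mu(x').$$
Using $f(z)+f(-z)=1$ in the resulting double integral, we get
$$\int D_+A_s[g]\,d\mu\ge\frac\kappa{12}d_1^2+\frac\kappa3d_2\ge\frac\kappa{12}d^2 .$$
Averaging over $s$ and applying (5) gives $d^2\le6\varepsilon^2(1+\varepsilon)$. Hence $\int|D|\,d\mu\le4\varepsilon$.

*Conclusion.* Let $T$ be a top-ranked set for $\sigma$, and let $E$ be any set of the same mass. Since $1-g$ is nondecreasing in $\sigma$, its integral over $E$ is at most its integral over $T$. As $\eta=(1-g)+D$,
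$$\int_E\eta\,d\mu-\int_T\eta\,d\mu\le\int|D|\,d\mu\le4\varepsilon .\qquad∎$$

## A2. Examples of Suboptimal Rest Points

Both examples use finitely many anchor types and the same construction. Fix all scores and masses, and fix $\eta\in(0,1)$ on one base type. On the other types, consider the map $\eta\mapsto b/(a+b)$. In both examples $a>0$, so this map is continuous and has a fixed point by Brouwer's theorem. At a fixed point, $v=0$ on those types by (4). Since $\int v\,d\mu=0$, also $v=0$ on the base type.

### A2.1. Necessity in Theorem 1

Suppose $z_1>z_2>0$ and $\Lambda(z_1)<\Lambda(z_2)$. The base type has score $0$ and $\eta=\frac12$. Two further types, each of probability $\epsilon$, have scores $t_1<t_2$ with $(n-1)f(-t_i)=z_i$.

At $\epsilon=0$, the values of $a$ and $b$ on these two types do not depend on their label probabilities:
$$a(t_i)=C_1\Lambda(z_i),\qquad b(t_i)=C_2\,f(t_i)\,\omega\big(n/2+f(t_i)\big),$$
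where $C_1,C_2>0$ do not depend on $i$. Since $f(t_i)=1-z_i/(n-1)$ and $\omega$ is nonincreasing, for large $n$ we have
$$\frac{b(t_1)/a(t_1)}{b(t_2)/a(t_2)}\ge\frac{f(t_1)}{f(t_2)}\cdot\frac{\Lambda(z_2)}{\Lambda(z_1)}>1 .$$
Fix such an $n$. By continuity, for small $\epsilon>0$ the fixed point has $\eta_1>\eta_2$, although $t_1<t_2$. This rest point has $\Gamma>0$. ∎

### A2.2. Proof of Proposition 1

For AP-loss on finitely many types, the law of large numbers gives
$$k(s(x),s(x'))\to f(s(x')-s(x))/R(x)\qquad(n\to\infty).$$
The convergence is uniform over masses and label probabilities for which $\pi$ and $R$ are bounded away from zero.

Let $\theta=f(-c)$, and define $e\in(0,1)$ by
$$\Big(\frac{1-e}e\Big)^2=\frac{(1-\theta)(\frac12+\theta)}{\theta(\frac32-\theta)}\ge\frac1{3\theta}\ge100 .$$
The base type has score $0$ and $\eta=e$. Type 1 has score $c$, and type 2 has score $2c$. Type 2 has probability $\epsilon$, and the other two types share the rest equally.

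Let $\epsilon\to0$ and $n\to\infty$. Every limit of fixed points satisfies the balance equation of type 1,
$$\eta_1(1-e)\frac{\theta}{\frac12+\theta}=e(1-\eta_1)\frac{1-\theta}{\frac32-\theta}.$$
Its only solution is $\eta_1=1-e$. So in the limit $\pi=\frac12$, and both large types have $R\ge\frac12$. At type 2 we then have
$$b\le2,\qquad a\ge\frac{(1-e)f(-2c)}{f(-2c)+f(-c)}\ge\frac{1-e}4\ge\frac5{22}.$$
The limiting odds of type 2 are thus at most $8.8$, while those of type 1 are at least $10$. For small $\epsilon$ and large finite $n$, the rest point misorders these two types. ∎

## A3. Convergence Proof

We prove Theorem 3.

**Monotonicity.** At a given iteration, an anchor with score $z$ and label probability $\eta$ moves to
$$z+\frac\gamma p\big(\eta\,a(z)-(1-\eta)\,b(z)\big).$$
By (3), the functions $a/p$ and $b/p$ take values in $[0,1]$ and are $(n-1)\ell$-Lipschitz. The new score is therefore strictly increasing in $z$ and nondecreasing in $\eta$.

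So an anchor can overtake another only if its $\eta$ is strictly larger, and each pair changes order at most once. At each cut, the anchors entering the top set have the same total mass as those leaving it, and have larger $\eta$. This proves part (1).

**Growth.** Log-concavity gives $c_f=\sup_{z>0}zf(-z)<\infty$. Hence
$$\int s_t(x)\,\mathbb E[\Delta_1\mid x_1=x]\,dm=\frac1n\,\mathbb E\frac1{|\mathcal P|}\sum_{i\in\mathcal P,\,j\in\mathcal N}L_{ij}(s_i-s_j)\le c_f .$$
It follows that
$$\|s_t\|_2^2\le\|s_0\|_2^2+t(2\gamma c_f+\gamma^2). \tag{6}$$

**A window with few changes.** Among the first $T$ steps, take $k=\lfloor T^{1/3}\rfloor$ disjoint windows of length $l=\lfloor T/k\rfloor$. In one of them, starting at time $t_0$, the pairs that change order have $m\otimes m$-measure at most $1/k$. The mean updates $v_t$ in this window telescope, so by (6),
$$\int\Big|\frac1l\sum_{t=t_0}^{t_0+l-1}v_t\Big|\,d\mu=\frac n{\gamma l}\,\|s_{t_0+l}-s_{t_0}\|_{L^1(m)}=O(\sqrt T/l). \tag{7}$$

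Let $U_t(x)$ be the $m$-mass ranked ahead of $x$ at time $t$. It is uniform on $[0,1]$, and $s_t=Q_t(U_t)$ almost everywhere for some nonincreasing $Q_t$. Within the window, $\mathbb E|U_t-U_{t_0}|\le1/k$. Define $\tilde s_t=Q_t(U_{t_0})$. Each $\tilde s_t$ is a nondecreasing function of $\sigma=-U_{t_0}$, which induces the same ranking as $s_{t_0}$.

By Markov's inequality and the uniformity of $U_{t_0}$, a fixed point of $[0,1]$ lies between $U_t$ and $U_{t_0}$ with probability at most $3/\sqrt k$. Integrating over level sets gives $\mathbb E|h(U_t)-h(U_{t_0})|\le3/\sqrt k$ for every monotone $h$ with values in $[0,1]$. Applying this to one anchor at a time, the terms $f_{ij}=f(s_j-s_i)$ computed from $s_t$ and from $\tilde s_t$ satisfy
$$\mathbb E|f_{ij}-\tilde f_{ij}|\le6/\sqrt k .$$
From (3), $\sum_i|\Delta_i-\tilde\Delta_i|\le4\sum_{i\ne j}|f_{ij}-\tilde f_{ij}|$. So the mean updates of $s_t$ and $\tilde s_t$ differ by at most $24n^2/\sqrt k$ in $L^1(\mu)$.

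With (7), the family $(\tilde s_t)$ has $\bar\rho=O(T^{-1/6})$. Part (1) and Lemma 2 now give $\Gamma(s_T)\le\Gamma(s_{t_0})=O(T^{-1/18})$. ∎

## A4. Universal Consistency

We prove Theorem 4. Write $s=s_{w_B}$. In integrals over pairs of anchors, primes refer to the second anchor.

### A4.1. Preliminary

It suffices to show that
$$I(s)=\iint(\eta-\eta')_+\,\mathbf 1_{s\le s'}\,dm\,dm'\to0 . \tag{8}$$
Indeed, consider a cut at which the recall deficit is $\Gamma_u$. The wrongly excluded and the wrongly included anchors have a common $m$-mass $\alpha\ge\pi\Gamma_u$. Integrating $\eta-\eta'$ over the product of these two sets gives $\alpha\pi\Gamma_u\le I$. So $(\pi\Gamma)^2\le I$, and (2) applies.

**The flow.** In a mini-batch, put mass $\tilde L_{ij}/|\mathcal P|$ on each pair $(x_i,x_j)$ with $i\in\mathcal P$ and $j\in\mathcal N$. Let $\Pi_B$ be the mean of this measure over mini-batches. It has total mass at most 1 and is supported on $\{s-s'\le\delta\}$. It also satisfies
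$$\int(g-g')\,d\Pi_B=\mathbb E\sum_i\Delta_i\,g(x_i).$$

Let $m_B^+$ and $m_B^-$ be the restrictions of the empirical anchor distribution to the positives and the negatives. With $n=JM$, we have $\tilde e_i\ge\frac1n\sum_{j\in\mathcal N}f(s_j-s_i)$, so $\tilde L_{ij}\ge f(s_j-s_i)/n$. Keeping only pairs from different draws gives, for $J\ge2$,
$$d\Pi_B\ge\tfrac12f(s'-s)\,d(m_B^+\otimes m_B^-). \tag{9}$$

**Consequences of being at rest.** The network is homogeneous of degree $d$ in $W$, so
$$\delta\ \ge\ \int(s-s')\,d\Pi_B=\big\langle G(w_B),(w_0,W/d)\big\rangle\ \ge\ \frac\lambda d\|w_B\|^2-\lambda\|w_B\|\ \ge\ -\frac{\lambda d}4 . \tag{10}$$
Thus $\|w_B\|=O(\lambda^{-1/2})$ and $\|G(w_B)\|\to0$. Since the kernel functions are dense in $C(\mathcal X)$,
$$\int(g-g')\,d\Pi_B\to0\qquad\text{for every }g\in C(\mathcal X). \tag{11}$$

**Uniform convergence.** All models obeying this norm bound are bounded by some $S=O(\lambda^{-d/2})$. By [20, Theorem 1], depth-$d$ ReLU networks with layer Frobenius norms at most $M_1,\dots,M_d$ have Rademacher complexity at most
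$$r\,(\sqrt{2d\ln2}+1)\,\textstyle\prod_jM_j/\sqrt B$$
on $B$ inputs of norm at most $r$. The kernel part has complexity $O((\lambda B)^{-1/2})$.

Apply symmetrization and contraction to each of the $M$ anchor positions. For every bounded measurable $h$ and bounded Lipschitz $g$, the empirical mean of
$$h(x,y)\,g(s(x)-t) \tag{12}$$
differs from its population mean by $o(1)$ in probability, uniformly over these models and over $|t|\le S$.

Countable dense families of pairs $(h,g)$ suffice below. By the subsequence criterion for convergence in probability, we may fix a realization on which all these errors tend to zero. We may also pass to further subsequences freely.

### A4.2. Truncation

Fix $\beta>0$. Discard the mini-batches with $|\mathcal P|<\pi n/2$. Their probability tends to zero because $J\to\infty$. In the remaining mini-batches, multiply $\tilde L_{ij}$ by
$$\chi_i=\min\{1,\,(r_i/(\beta n)-1)_+\}.$$
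Call the resulting flow $\Pi_B^\beta$. At most $4\beta n$ anchors have $r_i\le2\beta n$, so the removed mass is at most $8\beta/\pi+o(1)$.

In one mini-batch, consider the two marginals of the truncated flow. With respect to the batch's empirical measures of positives and negatives, their densities are
$$a^\beta(s_i)=\frac n{|\mathcal P|}\chi_i\tilde e_i,\qquad b^\beta(t)=\frac n{|\mathcal P|}\sum_{i\in\mathcal P:\,e_i>0}\frac{\chi_i\tilde e_i}{e_ir_i}f(t-s_i).$$
The function $b^\beta$ is nondecreasing. The function $a^\beta$ is nonincreasing, and this is where interpolation is used.

Both functions are bounded and Lipschitz, with constants depending only on $\beta,\pi,f$. For $b^\beta$ this follows from $r_i\ge\beta n$ whenever $\chi_i>0$. For $a^\beta$, note that $r_i/n$ is Lipschitz in $s_i$, and so is $e_i$ wherever $r_i\ge\beta n$. A running minimum preserves the Lipschitz constant. Extend $a^\beta$ to $\mathbb R$ linearly between the positives' scores and as a constant beyond them.

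For $h\in C[0,1]$, approximate $h(\eta(x))$ in $L^1(m)$ by uniformly bounded continuous functions of $x$. The truncated marginals have bounded densities, and $\beta$ is arbitrary, so (11) extends to
$$\int\big(h(\eta)-h(\eta')\big)\,d\Pi_B\to0 . \tag{13}$$

Suppose first that $\eta\in\{0,1\}$ almost surely. Then (13) with $h(\eta)=\eta$ shows that the mass of $\Pi_B$ tends to zero. By (9) and two applications of (12),
$$\iint\eta\,q'f(s'-s)\,dm\,dm'\to0,$$
which implies (8). From now on, assume that $\int\min(\eta,q)\,dm>0$.

### A4.3. Passing to the Limit

Subtract from $s$ a median of $s$ under the measure $\min(\eta,q)\,dm$. This changes neither the ranking nor the flow. Along a subsequence, the law of $(\eta,s)$ under $m$ converges weakly to a law $Q$ on $[0,1]\times[-\infty,\infty]$. By (12), the images of $m_B^+$ and $m_B^-$ converge to $\eta Q$ and $qQ$. By the choice of median, both limits give positive mass to $\{s\le0\}$ and to $\{s\ge0\}$.

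From (10), $\int(s'-s)_+\,d\Pi_B\le\delta+o(1)$. By (9), the integrals $\iint(s'-s)_+\,dm_B^+\,dm_B^-$ are therefore bounded. Consequently,
$$qQ(s=+\infty)=0,\qquad\eta Q(s=-\infty)=0 . \tag{14}$$

On the support of the flow, $\max(|s|,|s'|)>c$ forces $s'>c-\delta$ or $s<\delta-c$. The truncation bounds and (14) give
$$\varepsilon_c:=\limsup_B\,\Pi_B\big(\max(|s|,|s'|)>c\big)\to0\qquad(c\to\infty). \tag{15}$$
So, along a subsequence, the image of $\Pi_B$ under $(\eta,s,\eta',s')$ converges to a measure $\Pi$ concentrated on finite scores.

We next identify the marginals of $\Pi$. For fixed $\beta$, the functions $a^\beta$ and $b^\beta$ form a totally bounded family on each compact interval. As $J\to\infty$, when they are integrated against a compactly supported continuous test function, the batch measures may be replaced by $m_B^\pm$ with error tending to zero in mean.

By the Arzelà–Ascoli theorem, the means of $a^\beta$ and $b^\beta$ over mini-batches converge locally uniformly along a subsequence, simultaneously for $\beta=1,\frac12,\frac13,\dots$. Their limits increase as $\beta$ decreases, and the removed mass tends to zero. Hence the marginals of $\Pi$ are
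$$a(s)\,\eta\,dQ\qquad\text{and}\qquad b(s)\,q\,dQ,$$
where $a:\mathbb R\to[0,2/\pi]$ is nonincreasing and $b:\mathbb R\to[0,\infty]$ is nondecreasing. We use the convention $0\cdot\infty=0$.

### A4.4. The Limit Is Bayes Optimal

Let $v=\eta a(s)-qb(s)$ for finite $s$, and $v=0$ otherwise. Then $v\in L^1(Q)$, and (13) gives
$$\mathbb E_Q[v\mid\eta]=0 . \tag{16}$$

Write $[t]_c$ for $t$ clipped to $[-c,c]$. Whenever $s-s'\le\delta$,
$$[s]_c-[s']_c\ge s-s'-\delta\,\mathbf 1_{\max(|s|,|s'|)>c}.$$
By (10) and (15), it follows that $\mathbb E_Q\big[v\,[s]_c\big]\ge-\delta\varepsilon_c$.

Let $t(\eta)=\sup\{t\in\mathbb R:\eta a(t)>(1-\eta)b(t)\}\in[-\infty,\infty]$. Because $a$ and $b$ are monotone, $v\ge0$ when $s<t(\eta)$, and $v\le0$ when $s>t(\eta)$. With (16), this gives
$$\mathbb E_Q\Big[|v|\,\big|[t(\eta)]_c-[s]_c\big|\Big]=\mathbb E_Q\Big[v\,\big([t(\eta)]_c-[s]_c\big)\Big]\le\delta\varepsilon_c .$$
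The left side is nondecreasing in $c$, while the right side tends to zero. So $v=0$ almost everywhere on $\{s\ne t(\eta)\}$. On the remaining set, $v$ is a function of $\eta$, so (16) forces it to vanish there too.

Finally, suppose that the pairs with $\eta>\eta'$ and $s\le s'$ have positive $Q\otimes Q$-measure. For almost every such pair, both scores are finite by (14). Since $v=0$ at both anchors, monotonicity gives
$$\eta\,a(s)-q\,b(s')\le0,\qquad q'\,b(s')-\eta'\,a(s)\le0 .$$
Adding these yields $(\eta-\eta')\big(a(s)+b(s')\big)\le0$.

On the other hand, pass to the limit in (9). For almost every such pair, with double primes denoting the integration variable,
$$a(s)+b(s')\ge\frac12\int\Big(q''f(s''-s)+\eta''f(s-s'')\Big)\,dQ''\ge\frac12\int\min(\eta,q)\,dm>0 .$$
This is a contradiction.

The integrand of (8) is bounded and upper semicontinuous in $(\eta,s,\eta',s')$, and we have shown that its $Q\otimes Q$-integral is zero. Weak convergence now gives (8). ∎
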